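# The Complexity of Finding Stable Linear non-Gaussian Cyclic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data identify a linear non-Gaussian cyclic model up to an equivalence class, and the usual way to choose within the class is to require dynamical stability. Lacerda et al. (2008) asked whether the stable members can be found efficiently, without going through all candidates. We answer this question negatively under standard complexity assumptions. Deciding whether a stable member exists is NP-complete. Hardness persists for well-conditioned models of bounded degree, under constant-size perturbations of all edge weights, and with an arbitrarily large constant gap in spectral radius. Unless NP = RP, the model cannot be learned in polynomial time even when it is known to be the only stable one. Finally, under the Exponential Time Hypothesis, no algorithm on $d$ variables runs in time $d^{o(d)}$, so trying all $d!$ candidates is optimal up to a constant in the exponent.

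## 1 INTRODUCTION

Systems with feedback are often observed only at equilibrium. When the system is linear and its noises are non-Gaussian, independent component analysis (ICA) recovers its equations but does not tell us which variable each equation governs. Every admissible assignment of equations to variables gives a different causal graph with the same distribution (Lacerda et al., 2008). Only the stable assignments describe dynamics that converge to the equilibrium, so those are the ones of interest.

Lacerda et al. find them by enumeration. They show that disjoint cycles can be handled one at a time, and ask whether an efficient search exists in general. Later work has proceeded around this question. Rothenhäusler et al. (2015) assume that every cycle product is smaller than one in absolute value, which leads to an assignment problem. Drton et al. (2025) learn graphs with disjoint cycles, and Madaleno et al. (2026) target the graph of strongly connected components, which all members share. Dai et al. (2024) recover the class locally and show that intersecting cycles can leave no stable member or several. In control theory, stability questions for interval matrices and constrained controllers are NP-hard (Nemirovskii, 1993; Blondel and Tsitsiklis, 1997). Those results do not apply here, because our candidates are all rearrangements of one system of equations.

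Our starting point is the key observation of Dai et al. (2024). Seen from a subset of variables, the rest of the graph is summarized by the inverse of a principal submatrix of the mixing matrix, a Schur complement in which outside cycles look like self-loops. We apply this reduction to the dynamics, with a variable $z$ marking each time step. At $z=1$ all members of the class have the same local view. At other values they differ, and the differences can be programmed.

**Contributions.** To our knowledge, these are the first lower bounds for the question of Lacerda et al. Theorem 1 encodes the satisfying assignments of any formula as the stable members of a sparse class, robustly on an open set of weights. It gives hardness of existence, uniqueness, counting and learning. Theorem 2 shows that exhaustive search has the optimal exponent up to a constant factor.

## 2 PROBLEM SETUP

### 2.1 Notations, Definitions, and the Goal

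A linear non-Gaussian (LiNG) model is
$$X=BX+E,$$
where $E$ has independent non-Gaussian components, $B$ has zero diagonal, and $W=I-B$ is invertible. Its graph has an edge $j\to i$ of weight $B_{ij}$ whenever $B_{ij}\ne0$. Its mixing matrix is $A=W^{-1}$. The model is *stable* if the spectral radius satisfies $\rho(B)<1$. Throughout, $\|\cdot\|$ is the maximum absolute row sum.

**Definition 1.** A permutation $\pi$ is *admissible* for an invertible matrix $W$ if $W_{i,\pi(i)}\neq0$ for all $i$. Call these entries *matched*, and let $W_\pi$ be $W$ with all other entries set to zero. The *class* of $W$ consists of the *members*
$$B_\pi=I-W_\pi^{-1}W,\qquad \pi\text{ admissible}.$$

Thus $B_\pi$ solves equation $i$ for variable $\pi(i)$, and different permutations give different members. Permuting or rescaling the rows of $W$ leaves the class unchanged. For $W=I-B$, this is exactly the distributional equivalence class of the model (Lacerda et al., 2008).

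Our goal is to determine the complexity of the following problem.

> **Stable-LiNG.** Given an invertible rational matrix $W$, does its class have a stable member?

The input is what ICA would return with unlimited data.

### 2.2 Stability with Intersecting Cycles

For $W=I-B$, an admissible permutation is a choice of vertex-disjoint directed cycles, which we say it *reverses*. Write
$$\chi_\pi(z)=\det(I-zB_\pi).$$
Then $B_\pi$ is stable exactly when $\chi_\pi$ has no zero in $|z|\le1$.

**Example 1.** Take the edges $1\to2\to4$, $1\to3\to4$ and $4\to1$. Give $2\to4$ weight $-1$ and the other edges weight $1$. The class has three members. Reversing nothing gives $\chi=1$, and so does reversing the cycle through vertex 2. Reversing the cycle through vertex 3 gives $\chi=1-2z^3$, which is unstable. In all three members, every cycle product has absolute value one.

The two stable members in this example can store a bit. We must make such bits interact, while excluding the new permutations that every interaction creates.

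## 3 HARDNESS OF STABLE LING DISCOVERY

### 3.1 Local Views Away from Equilibrium

Multiplying each unmatched entry of $W$ by $z$ gives
$$P_\pi(z)=W_\pi+z(W-W_\pi)=W_\pi(I-zB_\pi).\tag{1}$$
In particular, $P_\pi(1)=W$ for every $\pi$.

Let $S$ be a set of indices with complement $U$. *Eliminating* $U$ from a matrix $P$ with invertible block $P_{UU}$ means forming
$$P^S=P_{SS}-P_{SU}P_{UU}^{-1}P_{US}.$$
Whenever the inverses exist,
$$\det P=\det P_{UU}\,\det P^S,\qquad P^S=\big((P^{-1})_{SS}\big)^{-1}.\tag{2}$$
For $P=P_\pi(1)$, the matrix $P^S$ is the local characterization $(A_{SS})^{-1}$ of Dai et al. (2024, Theorem 2). Keeping $z$ lets the same object determine stability.

### 3.2 Wires That Cannot Be Reversed

Every directed cycle can be reversed, including those we add to make bits interact. We therefore need connections whose reversal always destroys stability. Fix an integer $N\ge2$.

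**Definition 2.** A *wire* from $p$ to $q$, of length $k\ge5$ and gain $c\neq0$, is built from a path
$$p\to w_1\to\dots\to w_{k-1}\to q$$
through new vertices. The last edge has weight $c$ and the others have weight $1$. The vertex $w_2$ is then replaced by $N$ copies $b_1,\dots,b_N$, with edges $w_1\to b_j$ of weight $1$ and $b_j\to w_3$ of weight $1/N$. No other edge touches the interior vertices.

An admissible permutation either fixes all interior vertices of a wire or reverses the whole wire through one $b_j$. In the first case, the interior block of $P_\pi(z)$ is unitriangular, and eliminating it adds $-cz^k$ to entry $(q,p)$. We can therefore install any *filter* $\sum_{k\ge5}c_kz^k$ from $p$ to $q$, using one wire for each nonzero coefficient.

In the second case, the unused copies form a strong feedback loop that the rest of the graph cannot cancel.

**Lemma 1 (Wires are one-way).** *Let $W=I-B$ come from a graph containing wires, and let $\Lambda\ge2$. Suppose $\|W\|\le\Lambda$, and every nonzero entry other than the wire weights $1/N$ has absolute value at least $1/\Lambda$. Put $r=1/(2\Lambda^2)$ and suppose $N\ge1+2r^{-3}$. If $\pi$ reverses a wire, then $\chi_\pi$ has a zero in $|z|<r$. Moreover, on $|z|=r$, the norm $\|(I-zB_\pi)^{-1}\|$ has a bound depending only on $\Lambda$ and $N$.*

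The value of $\Lambda$ can be chosen independently of $N$, so we may choose $N$ last.

### 3.3 From Formulas to Models

A *switch* is a version of Example 1 in which the unwanted cycle passes through a wire. It has a ring
$$0\to1\to\dots\to8\to0,$$
with weight $-1$ on $8\to0$ and weight $1$ elsewhere, and a wire from $0$ to $5$ of length $5$ and gain $-1$. In *state* $0$ nothing is reversed. In state $1$ the ring is reversed.

Let $K$ be the adjacency matrix of the ring. After the wire is eliminated, the matrices (1) for the two states are
$$Q_0=I-zK+z^5e_5e_0^\top,\qquad Q_1=zI-K+z^5e_5e_0^\top.$$
Let $T_\xi$ be the principal submatrix of $Q_\xi^{-1}$ on $\{1,2,3\}$. Set
$$D=T_1-T_0,\qquad \delta=\det D.$$

**Lemma 2.** *The determinants of $Q_0$ and $Q_1$ are constants equal to $\pm1$. Hence $T_0$ and $T_1$ are integer polynomial matrices, independent of $N$. Moreover, $\delta(0)=-1$ and $\delta(1)=0$.*

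Since $D$ is nonsingular as a polynomial matrix, one switch can serve three clauses without interference. We use a classical device from multivariable control: decoupling by the adjugate.

**Construction.** Let $\varphi$ be a CNF formula with at most three literals per clause and at most three occurrences per variable. Create a switch for each variable and a *relay* vertex for each occurrence. Order the occurrences in each clause cyclically, writing $o^+$ for the successor of $o$.

Consider a variable with occurrences $o_1,\dots,o_k$. Let $\beta_j\in\{0,1\}$ be the value of the variable that makes $o_j$ true. For a positive integer $\Gamma$, install the following filters, for all $j,l\le k$ and $i\le3$.

| From | To | Filter |
|---|---|---|
| $o_j$ | ring vertex $i$ | $z^5(\operatorname{adj}D)_{ij}$ |
| ring vertex $j$ | $o_j^+$ | $\Gamma z^5$ |
| $o_j$ | $o_l^+$ | $-\Gamma z^{10}(T_{\beta_j}\operatorname{adj}D)_{lj}$ |

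From the local view of the relays, $o$ feeds $o^+$ exactly when the literal $o$ is false. A clause therefore closes a feedback loop exactly when it is violated.

**Theorem 1 (Robust encoding).** *For every integer $R\ge2$ there are constants $\Delta=R^{O(1)}$, $C$ and $\eta>0$, and a finite set of rational weights, with the following property. Any 3-CNF formula $\varphi$ with $m$ clauses can be mapped in polynomial time to an adjacency matrix $B$ on at most $Cm$ vertices, with these weights and with in- and out-degrees at most $\Delta$. For every $\tilde B$ with the same support as $B$ and $\max_{ij}|\tilde B_{ij}-B_{ij}|\le\eta$:*

1. *$I-\tilde B$ is invertible and $\|(I-\tilde B)^{-1}\|\le C$.*
2. *Each satisfying assignment of $\varphi$ corresponds to one member of the class of $I-\tilde B$, and this member has spectral radius less than $1/R$. It is nilpotent when $\tilde B=B$.*
3. *Every other member has spectral radius greater than $R$.*

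The construction uses exact cancellations, but the conclusion holds on a box whose width does not depend on the dimension. Assuming generic weights therefore does not remove the hardness.

### 3.4 Consequences for Causal Discovery

The Exponential Time Hypothesis (ETH) states that 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm.

**Corollary 1.** *The following hold already for graphs of bounded degree with weights in a fixed finite set.*

1. *Stable-LiNG is NP-complete. Under ETH it has no $2^{o(d)}$-time algorithm.*
2. *Counting the stable members is #P-complete. Deciding whether a given stable model is the only stable member of its class is coNP-complete.*
3. *Unless NP = RP, no randomized polynomial-time algorithm recovers the graph of a stable model from i.i.d. samples with probability at least $2/3$. This holds even if the noises are independent random signs, the mixing matrix has bounded norm, and the model is the only stable member of its class.*

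The bound in part 1 is tight, since a class with in-degrees at most $\Delta$ has at most $(\Delta+1)^d$ members.

The relation $\Delta=R^{O(1)}$ in Theorem 1 is also necessary up to the exponent. Choose $\pi$ to maximize $|\det W_\pi|$, as in maximum-product pivoting (Olschowka and Neumaier, 1996). All cycle products of $B_\pi$ then have absolute value at most one, since otherwise reversing a cycle would increase the objective. Hence $|\operatorname{tr}B_\pi^k|\le d\Delta^k$ for all $k$, and $\rho(B_\pi)\le\Delta$. So spectral radius $\Delta$ is always attainable in polynomial time, while attaining $\Delta^c$ for a small constant $c>0$ is NP-hard, even when a nilpotent member exists.

## 4 OPTIMALITY OF EXHAUSTIVE SEARCH

A dense class can have $d!$ members, so Section 3 leaves room for a $2^{O(d)}$-time algorithm. To exclude it, we need each variable to carry order $\log d$ bits of choice. We replace the switches by a system that can store any permutation.

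**Lemma 3 (Factorially many stable members).** *For $n\ge2$, one can construct in polynomial time an invertible rational matrix $W$ of size $7n-2$ with an $n\times n$ submatrix of ones, such that every perfect matching of this submatrix extends to an admissible $\pi$ with $\rho(B_\pi)\le2/3$.*

We then test the stored permutation by attaching a system of constant size that reacts very slowly. It sees only the value and first derivative of the local view at $z=1$. The value is the same for all members, and by (1) the derivative is affine in $W_\pi$.

**Lemma 4 (A linear test).** *There are a constant $d_0$ and a polynomial-time algorithm with the following property. The input is an invertible rational $d\times d$ matrix $W$, vectors $u,v\in\mathbb Q^d$, and rationals $\theta$ and $\tau>0$. Write $f(\pi)=u^\top W_\pi v$. The output is an invertible rational matrix $W'$ of size $d+d_0$ such that:*

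1. *If some stable $B_\pi$ has $f(\pi)=\theta$, then the class of $W'$ has a stable member.*
2. *If $|f(\pi)-\theta|\ge\tau$ for every admissible $\pi$, then it has none.*

**Theorem 2 (Exhaustive search is optimal).** *Under ETH, Stable-LiNG cannot be solved in time $d^{o(d)}\operatorname{poly}(L)$, where $L$ is the bit length of the input.*

Enumeration takes time $d!\operatorname{poly}(L)$, which matches this bound up to a constant in the exponent.

## 5 CONCLUSION

We have settled the worst-case complexity of searching a LiNG equivalence class for stable models. Stability can single out the true model by a wide margin and still leave it computationally out of reach. Under ETH, the optimal running time is $2^{\Theta(d)}$ for sufficiently large bounded degree and $d^{\Theta(d)}$ in general.

The constants in Theorem 1 are large. The instances in Theorem 2 are dense and have exponentially small stability margins. Whether the $d^{\Omega(d)}$ bound holds with a constant margin, and whether random instances are easier, remain open.

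# Supplementary Materials

## A STANDARD TOOLS

**(F1) Block inverses.** By the block inverse formula, $\|P^{-1}\|$ has a bound depending only on upper bounds for $\|P\|$, $\|P_{UU}^{-1}\|$ and $\|(P^S)^{-1}\|$.

**(F2) Persistence of zeros.** Suppose $\|(I-zB)^{-1}\|\le C$ on $|z|=r$ and $\|\tilde B-B\|<1/(rC)$. Along the segment from $B$ to $\tilde B$, a Neumann series shows that the determinant never vanishes on the circle. By the argument principle, $\det(I-zB)$ and $\det(I-z\tilde B)$ have the same number of zeros inside it.

**(F3) Small parameters.** By the Schur–Cohn criterion (Marden, 1966), a real monic polynomial of degree $d$ has all its roots in the open unit disc exactly when a certain symmetric $d\times d$ matrix is positive definite. The entries of this matrix are explicit quadratic polynomials in the coefficients. Stability of a rational matrix is therefore decidable in polynomial time.

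Now suppose the entries of $B(\kappa)$ are rational functions of bounded degree with $L$-bit coefficients. The leading principal minors in the criterion are rational functions of $\kappa$ whose degrees and bit lengths are polynomial in $d$ and $L$. A nonzero integer polynomial with coefficients bounded by $H$ has no root in $(0,1/(H+1))$. Hence there is $\kappa_0=2^{-\operatorname{poly}(d,L)}$, depending only on $d$ and $L$, such that $B(\kappa)$ is stable either for all $\kappa\in(0,\kappa_0]$ or for none.

**(F4) Complexity facts.** We use the following.

- Counting satisfying assignments of 3-CNF formulas is #P-complete (Valiant, 1979).
- A randomized polynomial-time algorithm that solves uniquely satisfiable formulas implies NP = RP (Valiant and Vazirani, 1986).
- Under ETH, 3-SAT with $m$ clauses has no $2^{o(m)}$-time algorithm (Impagliazzo et al., 2001).
- The standard reduction maps such a formula to Subset Sum with $O(m)$ nonnegative integers of $O(m)$ bits (Cormen et al., 2009, Section 34.5.5).

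## B PROOFS OF MAIN RESULTS

### B.1 Proof of Lemma 1

Consider a wire reversed through $b_j$. The rows of $B_\pi$ for its vertices $w_1,b_1,\dots,b_N,w_3$ and its starting point $p$ are
$$x_{w_3}\leftarrow x_{w_4},\qquad x_{b_j}\leftarrow Nx_{w_3}-\sum_{i\ne j}x_{b_i},\qquad x_{w_1}\leftarrow x_{b_j},$$
$$x_{b_i}\leftarrow x_{w_1}\quad(i\neq j),\qquad x_p\leftarrow x_{w_1}.$$
No other row involves $w_1$, $w_3$ or any $b_i$.

Let $t\ge1$ be the number of reversed wires, and let $U$ be the union of their sets $\{w_1,b_1,\dots,b_N,w_3\}$. The $U$-block of $I-zB_\pi$ is block diagonal. Each block has $N-1$ cycles, all of length three and product $-1$, and all passing through $b_j$. Its determinant is therefore $1+(N-1)z^3$.

Eliminating $U$ leaves a matrix $I-H(z)$. The row of $H$ at the starting point $p$ of a reversed wire has a single nonzero entry, in column $w_4$, equal to
$$\frac{Nz^4}{1+(N-1)z^3}.$$
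On $|z|=r$ we have $(N-1)r^3\ge2$, so this entry has modulus at most $2Nr/(N-1)\le4r\le1/2$.

Every other row of $H$ is $z$ times a row of $B_\pi$. Up to sign and removal of the diagonal, such a row is a row of $W$ divided by its matched entry. That entry is not one of the weights $1/N$, because those produce the rows $b_j\in U$. The absolute row sum is thus at most $r\Lambda^2=1/2$.

Consequently $\|H\|\le1/2$ on the circle, and $\det(I-H)$ has winding number zero there. By (2),
$$\chi_\pi=(1+(N-1)z^3)^t\det(I-H).$$
Its winding number is $3t>0$, so it has a zero in $|z|<r$.

Finally, $\|(I-H)^{-1}\|\le2$ on the circle. The inverse of the $U$-block and the matrix $I-zB_\pi$ have norms bounded in terms of $\Lambda$ and $N$. Now (F1) gives the second claim. ∎

### B.2 Proof of Lemma 2

The rows of $Q_0$ numbered $1,\dots,8$ can be solved successively with unit pivots. They give $x_i=z^ix_0$ for $i\le4$, then $x_5=zx_4-z^5x_0=0$, and $x_6=x_7=x_8=0$. The remaining row, $x_0+zx_8$, reduces to $x_0$. Thus $\det Q_0=1$.

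For $Q_1$, solve the rows in the order $0,8,7,\dots,2$, with pivots $\pm1$. They give
$$x_8=-zx_0,\quad\dots,\quad x_5=-z^4x_0,\quad x_4=zx_5+z^5x_0=0,$$
and then $x_3=x_2=x_1=0$. The remaining row, $zx_1-x_0$, reduces to $-x_0$. Thus $\det Q_1=\pm1$.

At $z=0$ we have $Q_0^{-1}=I$ and $Q_1^{-1}=-K^\top$. Hence $D(0)$ is triangular with diagonal entries $-1$, and $\delta(0)=-1$. Since $Q_0(1)=Q_1(1)$, we have $D(1)=0$. ∎

### B.3 Proof of Theorem 1

Assume that every variable occurs in $\varphi$. Replace each variable that occurs more than once by one copy per occurrence, and tie the copies together by a cycle of implications (Tovey, 1984). This preserves the number of satisfying assignments, increases the size by a constant factor, and leaves at most three occurrences per variable. Apply the construction of Section 3.3.

**Constants.** Since $\delta(0)=-1$, there is an absolute rational constant $r_0\in(0,1)$ with $|\delta|\ge1/2$ on $|z|\le r_0$. Set
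$$r_1=r_0/R,\qquad \Gamma=\lceil4r_1^{-10}\rceil,\qquad g(z)=\Gamma z^{10}\delta(z).$$
Then $|g|\ge2$ on $|z|=r_1$, and $g(1)=0$.

All wire gains are nonzero integers of size $O(\Gamma)$, and each vertex is an endpoint of $O(1)$ wires. Lemma 1 therefore applies with an integer $\Lambda=O(\Gamma)$ satisfying $\Lambda\ge R$, and with $N=1+2r^{-3}=R^{O(1)}$. This gives the claims on size, weights and degrees. Below, *bounded* means bounded in terms of $R$ alone.

**Permutations that reverse a wire.** By Lemma 1, $\chi_\pi$ has a zero in $|z|<r$, where $r\le1/R$. The matrix $(I-zB_\pi)^{-1}$ is bounded on $|z|=r$.

**The other permutations.** The only cycles that avoid all wires are the rings. The remaining permutations therefore correspond bijectively to truth assignments, each switch being in the state given by its variable. For these permutations, $W_\pi$ is a signed permutation matrix.

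Eliminate the wire interiors from $P_\pi(z)$, and then the rings. The eliminated blocks have constant determinants $\pm1$, by Definition 2 and Lemma 2. They are block diagonal with finitely many block types, so their inverses are bounded on $|z|\le R$.

Consider a variable in state $\xi$ with occurrences $o_1,\dots,o_k$. Its ring equations give
$$x_l=z^5\sum_j(T_\xi\operatorname{adj}D)_{lj}\,x_{o_j},\qquad l\le3.$$
The row of the relay $o_l^+$ thus becomes
$$x_{o_l^+}-\Gamma z^{10}\sum_j\big((T_\xi-T_{\beta_j})\operatorname{adj}D\big)_{lj}x_{o_j}
=x_{o_l^+}-(\xi-\beta_l)\,g(z)\,x_{o_l}.\tag{3}$$
Here we used $T_\xi-T_{\beta_j}=(\xi-\beta_j)D$ and $D\operatorname{adj}D=\delta I$.

The Schur complement on the relays is therefore block diagonal, with one cyclic block for each clause. A clause $c$ with $k_c$ literals has block determinant $1-s_cg^{k_c}$. The coefficient $s_c$ is $\pm1$ if all its literals are false, and $0$ otherwise. Since $\chi_\pi(0)=1$, equation (2) gives
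$$\chi_\pi(z)=\prod_c\big(1-s_cg(z)^{k_c}\big).\tag{4}$$

We draw three conclusions, each time using (F1) for the two eliminations.

- If the assignment satisfies $\varphi$, then $\chi_\pi=1$, so $B_\pi$ is nilpotent. Every clause block has determinant one, so $(I-zB_\pi)^{-1}$ is bounded on $|z|=R$.
- If a clause is violated, Rouché's theorem shows that its factor in (4) has as many zeros in $|z|<r_1$ as $g^{k_c}$, hence at least one. All clause determinants have modulus at least one on $|z|=r_1$, so $(I-zB_\pi)^{-1}$ is bounded there.
- At $z=1$, the Schur complement (3) is the identity. Hence $W$ is invertible and $W^{-1}$ is bounded.

**Perturbation.** The matrices $B$ and $\tilde B$ have the same admissible permutations. Degrees and weights are bounded, and the nonzero entries of $W$ have modulus at least $1/N$. For $\eta\le1/(2N)$ we therefore have $\|\tilde B_\pi-B_\pi\|\le C'\eta$ for all $\pi$, with $C'$ bounded.

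Choose $\eta$ small enough that (F2) applies on each of the three circles above, and that $\|W^{-1}\|\,\|\tilde B-B\|\le1/2$. The latter condition proves part 1. A satisfying assignment still has no zero in $|z|\le R$, which proves part 2. Every other permutation still has a zero in $|z|<1/R$, which proves part 3. ∎

### B.4 Proof of Corollary 1

Stability of a given member can be checked in polynomial time by (F3). This gives membership in NP, #P and coNP for the respective problems. Theorem 1, with $R=2$, is a linear-size reduction that preserves the number of solutions. With (F4), it proves part 1 and the counting claim.

For uniqueness, take a formula $\varphi$ in variables $x_i$ and a new variable $y$. Form
$$(y\vee\varphi)\wedge\bigwedge_i(\neg y\vee x_i).$$
The all-ones assignment satisfies this formula, and there is a second satisfying assignment exactly when $\varphi$ is satisfiable. Convert it to 3-CNF by introducing uniquely determined gate variables. Apply Theorem 1 and output the stable member corresponding to the known assignment. It is the only stable member exactly when $\varphi$ is unsatisfiable.

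For part 3, let $\varphi$ have exactly one satisfying assignment, with corresponding permutation $\pi$. Without knowing $\pi$, we can sample $X=W^{-1}E$ for independent random signs $E$. These samples satisfy
$$X=B_\pi X+W_\pi^{-1}E.$$
Since $W_\pi$ is a signed permutation matrix, the noises of $B_\pi$ are again independent random signs, and its mixing matrix $W^{-1}W_\pi$ has bounded norm. The ring orientations in its graph reveal the assignment. A polynomial-time learner would therefore give NP = RP, by (F4). ∎

### B.5 Proof of Lemma 3

Put $\gamma=(n-1)/(2n)$. Define $h(z)=\sum_{k=0}^{4n-2}h_kz^k$ by
$$nz^2h(z)=(1+(n-1)z)^2+\tfrac13z^2-\tfrac8{27}z^3-(1+\gamma z)^{4n}.\tag{5}$$
The right side is divisible by $z^2$, because $4n\gamma=2(n-1)$.

Use variables $x_i,y_i,w_i$ for $i\le n$ and $t_1,\dots,t_{4n-2}$. Write $\bar x=\sum_ix_i$ and $\bar y=\sum_iy_i$. The rows of $W$ are the linear forms
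$$\begin{aligned}
(\mathrm a_i)\quad&\bar y+x_i,\\
(\mathrm b_i)\quad&\bar x-\tfrac13y_i+\tfrac8{27}w_i+h_0\bar y+\textstyle\sum_{k\ge1}h_kt_k,\\
(\mathrm c_i)\quad&w_i-y_i,\\
(\mathrm d_k)\quad&t_k-t_{k-1},\qquad\text{where }t_0\text{ stands for }\bar y.
\end{aligned}$$
The rows $\mathrm a_i$ and columns $y_j$ form a submatrix of ones.

For a permutation $\sigma$ of $\{1,\dots,n\}$, let $\pi_\sigma$ match $\mathrm a_i$ to $y_{\sigma(i)}$, $\mathrm b_{\sigma(i)}$ to $x_i$, $\mathrm c_i$ to $w_i$, and $\mathrm d_k$ to $t_k$. Permuting the indices of $y,w,\mathrm b,\mathrm c$ simultaneously preserves $W$. All the members $B_{\pi_\sigma}$ are therefore similar, and it suffices to treat the identity $\sigma$.

Let $J$ be the $n\times n$ matrix of ones. Eliminating $w$ and $t$ from (1), with unit pivots, leaves
$$\begin{pmatrix}zI&(1-z)I+zJ\\(1-z)I+zJ&(-\tfrac13z+\tfrac8{27}z^2)I+zh(z)J\end{pmatrix}.$$
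Diagonalize $J$. Each of its $n-1$ zero eigenvalues contributes to the determinant, up to sign, the factor
$$(1-z)^2+\tfrac13z^2-\tfrac8{27}z^3=(1-\tfrac23z)^3.$$
By (5), its eigenvalue $n$ contributes $(1+\gamma z)^{4n}$. Since $\gamma<1/2$, the spectral radius is $2/3$. In particular, $W$ is invertible. ∎

### B.6 Proof of Lemma 4

**A fixed system.** The function $\exp\big(4\sum_{k=1}^4z^k/k\big)$ is entire and has no zeros. Fix a Taylor polynomial $\psi$ of it, of degree at least eight, that has no zero in $|z|\le1$. Put $a=\psi(1)\ne0$ and
$$\chi_0(z)=(1-z)^4\psi(z).$$
Through degree eight, $\chi_0$ agrees with $\exp\big(-4\sum_{k\ge5}z^k/k\big)$. Hence $\chi_0=1+O(z^5)$, and its coefficients of $z^5,\dots,z^8$ are nonzero.

Take a new vertex $\star$ and install the filter $1-\chi_0$ from $\star$ to itself. Choose $N$ as in Lemma 1. This graph has constant size $d_0$. Its identity permutation has polynomial $\chi_0$. Every other admissible permutation reverses a wire, and so has spectral radius strictly greater than one.

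**Coupling.** Write $s=1-z$ and $\mu=u^\top Wv$. For a parameter $\kappa>0$, put $\varepsilon=a\kappa^3/\tau$. Let $\omega(s)$ be the polynomial of degree at most three determined by
$$z^5\omega(s)\equiv a\big(\kappa s^3+3\kappa^2s^2+\tfrac32\kappa^3s+2\kappa^4\big)+\varepsilon\mu-\varepsilon s(\theta+\mu)\pmod{s^4}.$$
Its coefficients are polynomials in $\kappa$ that vanish at zero.

Set $\chi_\kappa=\chi_0+z^5\omega(1-z)$. Adjust the wire gains to realize the filter $1-\chi_\kappa$. For small $\kappa$, this only perturbs four nonzero gains. Let $V_\kappa$ be the identity minus the resulting adjacency matrix, and define
$$W'=\begin{pmatrix}W&Wv\,e_\star^\top\\ \varepsilon\,e_\star u^\top W&V_\kappa\end{pmatrix}.$$
By (2), $\det W'=\det W\,(\chi_\kappa(1)-\varepsilon\mu)=2a\kappa^4\det W\neq0$.

We determine the stability of each admissible permutation $\pi'$ of $W'$ as $\kappa\to0$. There are three cases.

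**Case 1: row $\star$ is matched to a column of $W$.** Then column $\star$ is matched to a row of $W$. The wire interiors form an acyclic graph, so their rows are matched diagonally. Also, $\det W'_{\pi'}\to0$, because a matched entry is a multiple of $\varepsilon$.

The matrix (1) for $W'$ tends to a block triangular matrix. The determinant of its first block is a nonzero polynomial, since it equals $\det W$ at $z=1$. The determinant of its second block is $\chi_0(z)-1+z$, which is also nonzero. By (1), $|\chi_{\pi'}(z_0)|\to\infty$ for some $|z_0|\le1$. A stable matrix of size $d+d_0$ has $|\chi(z_0)|\le2^{d+d_0}$, so this member is unstable for small $\kappa$.

In the remaining cases, $\pi'$ consists of an admissible $\pi$ for $W$ and an admissible permutation for $V_\kappa$.

**Case 2: the second permutation is not the identity.** The member tends to a block triangular matrix whose second block has spectral radius greater than one. It is unstable for small $\kappa$.

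**Case 3: the second permutation is the identity.** Eliminating everything except $\star$ gives $\chi_{\pi'}=\chi_\pi F_\kappa$, where
$$F_\kappa(z)=\chi_\kappa(z)-\varepsilon z^2u^\top WP_\pi(z)^{-1}Wv.$$
Since $P_\pi=W+s(W_\pi-W)$ is invertible near $s=0$,
$$z^2u^\top WP_\pi^{-1}Wv=\mu-s\big(f(\pi)+\mu\big)+O(s^2).$$
Substitute $s=\kappa t$. By the choice of $\omega$, locally uniformly in $t$,
$$\frac{F_\kappa(1-\kappa t)}{a\kappa^4}\longrightarrow t^4+t^3+3t^2+\alpha t+2,\qquad \alpha=\frac32+\frac{f(\pi)-\theta}{\tau}.\tag{6}$$

By the Routh–Hurwitz criterion (Marden, 1966), all roots of this quartic have negative real part exactly when $\alpha(3-\alpha)>2$, that is, when $1<\alpha<2$. Substituting a purely imaginary $t$ shows that roots on the imaginary axis occur only for $\alpha\in\{1,2\}$. Hurwitz's theorem on limits of analytic functions gives four zeros of $\chi_{\pi'}$ of the form
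$$z=1-\kappa(t_j+o(1)),$$
where the $t_j$ are the roots of the quartic.

If $|f(\pi)-\theta|\ge\tau$, then $\alpha\notin[1,2]$, so some $t_j$ has positive real part. The corresponding zero lies inside the unit disc, and the member is unstable.

If $f(\pi)=\theta$, these four zeros lie outside the closed unit disc. Suppose also that $B_\pi$ is stable. The polynomial $\chi_{\pi'}$ tends to $\chi_\pi(z)(1-z)^4\psi(z)$, which has exactly four zeros in some disc of radius greater than one. For small $\kappa$, the four zeros just found are therefore the only ones in that disc. The member is stable.

This proves both claims for all sufficiently small $\kappa$. By (F3), one value $\kappa=2^{-\operatorname{poly}(L)}$ works for every $\pi'$, where $L$ is the input length. ∎

### B.7 Proof of Theorem 2

**Exact-weight matching reduces to Stable-LiNG.** Suppose we are given nonnegative integers $c_{ij}$, for $i,j\le n$, and $\theta_0$. We ask whether some permutation $\sigma$ satisfies
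$$\sum_ic_{i,\sigma(i)}=\theta_0.\tag{7}$$

In the matrix of Lemma 3, replace the entry in row $\mathrm a_i$ and column $y_j$ by $1+\zeta c_{ij}$. By continuity and (F3), we can choose $\zeta\in(0,1/2]$ of polynomial bit length such that all $B_{\pi_\sigma}$ remain stable and $\zeta n\max_{ij}c_{ij}\le1/2$. Stability keeps the matrix invertible.

Apply Lemma 4 with $u$ the indicator of the rows $\mathrm a_i$, with $v$ the indicator of the columns $y_j$, and with
$$\theta=n+\zeta\theta_0,\qquad \tau=\zeta.$$
If (7) holds, then $\pi_\sigma$ is stable and $f(\pi_\sigma)=\theta$.

Suppose instead that (7) has no solution. If $\pi$ matches every row $\mathrm a_i$ to a $y$-column, then $f(\pi)-\theta$ is a nonzero integer multiple of $\zeta$. Otherwise $f(\pi)\le n-1/2$. In both cases $|f(\pi)-\theta|\ge\tau$.

Thus (7) reduces in polynomial time to Stable-LiNG in dimension $7n+O(1)$.

**A lower bound for exact-weight matching.** Socała (2016) proved a bound of this type for a closely related matching problem. We give a direct argument, guessing multiplicities as in Cygan et al. (2017).

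Take a Subset Sum instance with $M$ integers of $O(M)$ bits and target $\theta_0$. Put $b=\lfloor\frac12\log_2M\rfloor$. Split the integers into $n=\lceil M/b\rceil$ groups of size $b$, padding with zeros. A subset is then a choice of one pattern in $\{0,1\}^b$ for each group.

Enumerate the number of groups that use each pattern. There are at most
$$(n+1)^{2^b}\le(n+1)^{\sqrt M}=2^{o(M)}$$
possibilities. For each one, label $n$ columns by patterns with these multiplicities. Let $c_{ij}$ be the sum of the integers in group $i$ selected by the pattern of column $j$. The Subset Sum instance has a solution exactly when (7) has one for some choice of multiplicities.

Each resulting Stable-LiNG instance has dimension $d=O(M/\log M)$ and bit length $\operatorname{poly}(M)$. An algorithm with running time $d^{o(d)}\operatorname{poly}(L)$ would therefore solve Subset Sum in time $2^{o(M)}$. By (F4), this contradicts ETH. ∎
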